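# The cell spectrum and the number of dichotomies of a perceptron with biased binary patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cells into which $\gamma N$ random patterns cut the coupling space of a spherical perceptron when the fraction of positive outputs is prescribed. The pattern components are i.i.d. and sub-Gaussian with non-zero mean and variance, which includes biased $\pm1$ patterns. For every load and every output bias in $(-1,1)$ we prove that the quenched moments of the cell sizes of order $0\le q\le1$ have the exponential rates predicted by Berg and Engel. This yields the multifractal spectrum for slopes between 0 and 1. At $q=0$ it yields the growth rate of the number of realizable biased dichotomies, also beyond the storage capacity. These rates do not depend on the distribution of the components. For every $q>1$ this independence fails: at equal input and output bias and large load, binary and Gaussian patterns give exponentially different moments.

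## 1. Introduction

A set of input patterns cuts the coupling space of a perceptron into cells, one for each realizable sequence of outputs. Cover [1] counted these cells, and Gardner [2] calculated the size of a typical one. The distribution of sizes is encoded in the sums of their $q$-th powers, or equivalently in a multifractal spectrum [3–5]. Berg and Engel [6] extended this description to biased $\pm1$ inputs and outputs of prescribed bias. Their replica symmetric calculation predicts that for $0\le q\le1$ the value of the input bias plays no role, provided it is non-zero. Its endpoint $q=0$ is a conjectural version of Cover's theorem for biased outputs.

This endpoint already shows the difficulty. The total number of cells is the same for all patterns in general position. The number with exactly $k$ positive outputs, a count of $k$-sets, depends on the geometry of the patterns. Rigorous results exist for the Gardner volume [7, 8], for the teacher–student problem [9], for the biased capacity with Gaussian patterns [10], and for the free energy with a bounded continuous potential [11]. They describe one typical output sequence, whereas the sums considered here are in general dominated by exponentially rare ones. For Gaussian points the *expected* number of $k$-sets can be expressed through conic intrinsic volumes [12]. This determines neither the typical number nor the behaviour of binary patterns. We know of no published proof of the prediction of [6].

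In the present paper we prove it for all $0\le q\le1$, for i.i.d. sub-Gaussian components with non-zero mean and variance. The proof rests on one observation: for $q<1$, no choice of pattern-dependent thresholds fixed in advance does better than the best constant threshold. Large couplings act as such thresholds, so binary patterns do no better than Gaussian ones. Conditioning on an atypical cell acts on the other cells in the same way, so quenched and annealed rates agree.

Several tools are borrowed. Our upper bound is related to Mourrat's contact point argument [13] and uses the cavity central limit argument of [8]. The lower bound conditions on a solution of TAP equations, in the spirit of [14]. We also use Lindeberg's method [15], Servedio's critical index [16], and Gordon's inequality in a form close to Stojnic's [17].

## 2. Calculation of the cell spectrum

Let $p/N\to\gamma\in(0,\infty)$. The components $\xi_i^\mu$ of the $p$ patterns are independent copies of a fixed sub-Gaussian variable with non-zero mean and variance. The main example takes the values $\pm1$ with mean $m$, where $0<|m|<1$. After rescaling,
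$$\xi_i^\mu=\bar m+x_i^\mu,\qquad \bar m\ne0,\quad \mathbb Ex_i^\mu=0,\quad \mathbb E(x_i^\mu)^2=1 .$$
We write $X$ for the $p\times N$ matrix with entries $x_i^\mu/\sqrt N$, and $G$ for this matrix in the Gaussian case. The standard Gaussian measure is denoted by vol. The size of a cell,
$$P(\sigma)=\operatorname{vol}\{J:\ \sigma_\mu\,\xi^\mu\!\cdot J>0\ \ \forall\mu\},$$
equals the fraction of the sphere which it occupies.

Fix an output bias $m'\in(-1,1)$ and put $\beta_\pm=(1\pm m')/2$. Let $\mathcal S$ be the set of $\sigma\in\{\pm1\}^p$ with exactly $k$ positive entries, where $k/p\to\beta_+$. We study
$$Z(q)=\sum_{\sigma\in\mathcal S,\ P(\sigma)>0}P(\sigma)^q .$$
In particular, $Z(0)$ is the number of realizable dichotomies with $k$ positive outputs.

Let $\zeta$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. Define
$$\chi_q=\Phi^q,\qquad \mathcal E_q(r)=\tfrac12\ln(1+qr^2)-\tfrac q2\ln(1+r^2)\qquad(0<q\le1),$$
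$$\chi_0(t)=e^{-\min(t,0)^2/2},\qquad \mathcal E_0(r)=\tfrac12\ln(1+r^2).$$
With $W_\pm(r,M)=\mathbb E\,\chi_q(\pm(M+r\zeta))$, put
$$\Sigma_q(r)=\mathcal E_q(r)+\gamma\max_M\sum_\pm\beta_\pm\ln\frac{W_\pm(r,M)}{\beta_\pm},\qquad \varphi(q)=\inf_{r>0}\Sigma_q(r).\tag{1}$$
For $q>0$ this is the expression for $-\tau(q)\ln2$ in [6], with overlap $Q_1=r^2/(1+r^2)$ and with the multiplier for the output bias eliminated. "With high probability" (whp) means with probability tending to one.

**Theorem 1.** *Under these assumptions, for every $0\le q\le1$,*
$$N^{-1}\ln Z(q)\to\varphi(q)\quad\text{in probability}.$$
*The function $\varphi$ is differentiable on $(0,1)$. For $0<q<1$ put $\alpha=-\varphi'(q)$ and $f(\alpha)=\varphi(q)+q\alpha$. Then for every $\varepsilon>0$, whp the number of $\sigma\in\mathcal S$ with $|\alpha+N^{-1}\ln P(\sigma)|\le\varepsilon$ lies between $e^{N(f(\alpha)-2\varepsilon)}$ and $e^{N(f(\alpha)+2\varepsilon)}$.*

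We begin with the properties of (1). Since $\chi_q\ge\Phi$ and $\mathcal E_q\ge0$, we have $\varphi(q)\ge\varphi(1)=0$. The maximum over $M$ is attained, because the sum tends to $-\infty$ as $|M|\to\infty$. Let $M_r$ be a maximizer, and set
$$w_\pm=\beta_\pm/W_\pm(r,M_r),\qquad w^\sigma=\prod_\mu w_{\sigma_\mu}.$$
Then
$$w^\sigma=e^{N(\mathcal E_q(r)-\Sigma_q(r))+o(N)}\qquad(\sigma\in\mathcal S).\tag{2}$$

**Lemma 1.** *For $0\le q<1$, $r>0$ and all $M$, we have $\sum_\pm w_\pm W_\pm(r,M)\le1$. In particular $w_\pm\le1$.*

*Proof.* The function $c(t)=w_+\chi_q(t)+w_-\chi_q(-t)$ increases up to some $t_0$ and then decreases. For $q>0$ this holds because it is concave in $\Phi(t)$, and for $q=0$ one has $t_0=0$. The derivative of $M\mapsto\mathbb E\,c(M+r\zeta)$ is a positive multiple of
$$\int c'(t)\,e^{M(t-t_0)/r^2}\phi(t/r)\,dt .$$
This integral decreases in $M$ and vanishes at $M_r$. Hence the global maximum is at $M_r$, where the value is 1. Letting $M\to\pm\infty$ gives the last claim. ∎

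Now let $0<q<1$. By the Brascamp–Lieb inequality [18], $\partial_M^2\ln W_\pm<0$. So $M_r$ is unique, and $M_r$ and $\Sigma_q(r)$ are analytic.

Let $\mathbb E_*$ denote the average over a sign $\sigma$ with probabilities $\beta_\pm$ and, given $\sigma$, over $\omega$ with density proportional to $\Phi(\sigma\omega)^q\phi((\omega-M_r)/r)$. With $\Lambda=\phi/\Phi$, put
$$\lambda=\sigma\Lambda(\sigma\omega),\qquad d=-\partial\lambda/\partial\omega=\lambda(\omega+\lambda)\in(0,1).\tag{3}$$
Stationarity in $M$ reads $\mathbb E_*\lambda=0$. Integration by parts gives $\mathbb E_*\lambda(\omega-M_r)=r^2\mathbb E_*(q\lambda^2-d)$, and hence $(1+r^2)\mathbb E_*d=(1+qr^2)\mathbb E_*\lambda^2$. By the heat equation,
$$\frac{d\Sigma_q}{d(r^2)}=\frac{q(1-q)}{2(1+r^2)}\bigl(\ell-\gamma\,\mathbb E_*\lambda^2\bigr),\qquad \ell=\frac{r^2}{1+qr^2}.$$
This is negative for small $r$, and $\Sigma_q(r)\to\infty$ as $r\to\infty$. The infimum in (1) is therefore attained at a critical point. Every critical point satisfies
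$$\mathbb E_*\lambda=0,\qquad \gamma\,\mathbb E_*\lambda^2=\ell,\qquad \gamma\,\mathbb E_*d=Q:=\frac{r^2}{1+r^2}.\tag{4}$$

Below, $c$ and $C$ are positive constants independent of $N$. We use freely that $\|X\|\le C$ with probability at least $1-e^{-N}$ [19]. Our estimates involve $p,k,N$ only through the limits of their ratios, so they remain valid when $o(N)$ columns are deleted.

## 3. Upper bound for arbitrary thresholds

Throughout this section $0<q<1$. We start with Gaussian patterns.

**Proposition 2.** *Fix $r>0$ and $0<\delta<R$. Uniformly in $v\in\mathbb R^p$ with $\delta\le|v_\mu|\le R$,*
$$\mathbb E\sum_{\sigma\in\{\pm1\}^p}w^\sigma\operatorname{vol}\{J:\sigma_\mu(GJ+v)_\mu>0\ \forall\mu\}^q\le e^{N\mathcal E_q(r)+o(N)}.$$

*Proof.* We construct a function of cones whose weighted sum hardly increases when a pattern is added.

*The potential.* Put $n=N+1$, $c_1=1+r^2$ and $c_q=1+qr^2$. For an open convex cone $K$ of points $(J,\theta)\in\mathbb R^N\times\mathbb R$, let
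$$Y_K(h)=\int_Ke^{h\cdot J}\,d\operatorname{vol},\qquad \Psi(K)=\int Y_K(h)^q\,\nu(dh).$$
Here $\nu$ is the law of the process $dh=-c_qh\,dt+\sqrt{2c_1}\,dB$, started at 0 and observed at an independent exponential time of rate $qnc_q$. At time $t$ each coordinate has variance $y=(c_1/c_q)(1-e^{-2c_qt})$, and $c_1/c_q<1/q$.

The function $\frac q2\ln(1-yc_q/c_1)-\frac12\ln(1-qy)$ has its maximum $\mathcal E_q(r)$ at $y=r^2/c_q$. Together with Jensen's inequality for the convex function $Y_K^q$, this gives
$$\Psi(\mathbb R^n)\le n\,e^{N\mathcal E_q(r)},\qquad \Psi(K)\ge\operatorname{vol}(K)^q.\tag{5}$$
Put $\mathcal L=c_1\Delta-c_q(h\cdot\nabla+qn)$. Dynkin's formula gives
$$\int\mathcal Lg\,d\nu=-qnc_q\,g(0)\le0\tag{6}$$
for smooth $g\ge0$ which, with two derivatives, is bounded by a polynomial times $e^{q|h|^2/2}$.

*Typical fields.* Let $K$ be non-empty, and let $\mathbb E_K$ refer to the probability measure $Y_K^q\nu/\Psi(K)$. Let $\langle\cdot\rangle$ be the average over $K$ with weight $e^{h\cdot J}d\operatorname{vol}$. It satisfies the Poincaré inequality with constant 1 [18]. Write
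$$\bar J=\langle J\rangle,\qquad T=\langle|J-\bar J|^2\rangle,\qquad \Theta=\langle|J|^2+\theta^2\rangle .$$
Because $K$ is a cone, scaling gives $\Theta=n+h\cdot\bar J$, and polar coordinates give $Y_K(h)\le Y_K(0)e^{|h|\sqrt n+|h|^2/2}$.

The second fact and (5) imply $\mathbb E_Ke^{c|h|^2}\le e^{CN}$. The first implies $\Theta\le2n+|h|^2$, and also $cN\le\Theta\le CN$ whenever $|h|^2=O(N)$. It further yields
$$\mathcal LY_K^q=q\,\mathcal R\,Y_K^q,\qquad \mathcal R=(1-q)(r^2T-|\bar J|^2)-c_q\langle\theta^2\rangle .$$

The function $\mathcal R$ is a linear combination of $\langle|J|^2\rangle$, $\langle\theta^2\rangle$ and $|\bar J|^2$. For an observable $O$ one has $\nabla\langle O\rangle=\operatorname{Cov}(O,J)$ and $\Delta\langle O\rangle=\operatorname{Cov}(O,|J-\bar J|^2)$. The Poincaré inequality therefore gives $|\nabla\mathcal R|\le C\sqrt\Theta$ and $|\Delta\mathcal R|\le C\Theta$.

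Apply (6) to $g=Y_K^q\psi(\mathcal R)$, where $\psi$ is smooth and convex, vanishes on $(-\infty,0]$, and equals $t-1$ for $t\ge2$. The term containing $\psi''$ is non-negative, so
$$q\,\mathbb E_K[\mathcal R\psi(\mathcal R)]\le C\,\mathbb E_K[\Theta+|h|\sqrt\Theta]\le CN .$$
Consequently, with probability $1-o(1)$ under $\mathbb E_K$ and uniformly in $K$,
$$cN\le\Theta\le CN,\qquad \mathcal R\le N^{3/4}.\tag{7}$$

*Adding a pattern.* Let $g^\mu$ be a new row of $G$, and let
$$H_\pm=\{\pm(g^\mu\!\cdot J+N^{-1/4}v_\mu\theta)>0\},\qquad \pi_\pm=\langle\mathbf 1_{H_\pm}\rangle .$$
We claim that $\mathbb E\sum_\pm w_\pm\pi_\pm^q\le1+o(1)$ uniformly under (7). It suffices to consider sequences along which
$$T/N\to T_0,\qquad |\bar J|^2/N\to T_1,\qquad N^{-1/4}v_\mu\langle\theta\rangle\to b\in[-\infty,\infty].$$
Note that $\theta$ has variance at most 1. If $b$ is infinite, then $\pi_+$ tends to 0 or 1, and the claim follows from $w_\pm\le1$.

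If $b$ is finite, then $\langle\theta^2\rangle=o(N)$, so (7) gives $T_1\ge r^2T_0$ and $T_1>0$. Take independent samples $J^1,\dots,J^j$. By the Poincaré inequality, the Gram matrix of $\bar J,J^1-\bar J,\dots,J^j-\bar J$, divided by $N$, converges in probability to $\operatorname{diag}(T_1,T_0,\dots,T_0)$. All moments of $\pi_+$ therefore converge to those of
$$\Phi\bigl((b+\sqrt{T_1}\,\zeta)/\sqrt{T_0}\bigr).$$
For $T_0=0$ this is read as an indicator, and we conclude as before. For $T_0>0$, the limit of $\mathbb E\sum w_\pm\pi_\pm^q$ is $\sum w_\pm W_\pm(r',M')$ with $r'\ge r$. This is an average of $\sum w_\pm W_\pm(r,M)$ over $M$, so it is at most 1 by Lemma 1.

We have shown that $\mathbb E\sum_\pm w_\pm\Psi(K\cap H_\pm)\le(1+o(1))\Psi(K)$. Iterating over all patterns and using (5), the resulting cones $K_\sigma$ satisfy
$$\mathbb E\sum_\sigma w^\sigma\operatorname{vol}(K_\sigma)^q\le e^{N\mathcal E_q(r)+o(N)}.$$
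The section of $K_\sigma$ at $\theta=sN^{1/4}$ is $s$ times the set in the proposition, and $\operatorname{vol}(sB)\ge s^N\operatorname{vol}(B)$ for $0<s\le1$. Integrating over $s\in[1-1/N,1]$ costs only a factor $e^{-o(N)}$. ∎

To change the distribution of the patterns we smooth the constraints. Given $\delta,A>0$, fix a smooth non-decreasing $u$ with $u=e^{-A}$ on $(-\infty,-2\delta]$ and $u=1$ on $[-\delta,\infty)$. For $v\in\mathbb R^p$ and a finite non-zero measure $\mathfrak m$ on $\{|J|_\infty\le N^{1/10}\}$, put
$$\hat P(\sigma)=\int\prod_\mu u\bigl(\sigma_\mu(XJ+v)_\mu\bigr)\,\mathfrak m(dJ),\qquad F(X)=\ln\sum_{\sigma\in\mathcal S}\hat P(\sigma)^q.\tag{8}$$

**Lemma 3.** *For every $\varepsilon>0$ and large $N$, $\Pr(|F(X)-\mathbb EF(G)|>\varepsilon N)\le e^{-cN}$, uniformly in $v$ and $\mathfrak m$.*

*Proof.* The first three derivatives of $\ln u$ are bounded, and each derivative in $x_i^\mu$ brings a factor $|J_i|/\sqrt N\le N^{-2/5}$. The third derivative of $F$ in one entry is thus $O(N^{-6/5})$. Replacing the entries one at a time gives $|\mathbb EF(X)-\mathbb EF(G)|=O(N^{4/5})$. Changing one row changes $F$ by at most $A$, so McDiarmid's inequality completes the proof. ∎

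Call a volume *negligible* if it is at most $e^{-(\gamma+1)N/q+o(N)}$. Changing all cell volumes by negligible amounts changes the sum of their $q$-th powers by at most $e^{-N}$. Choose $L$ so that the complement of the shell $L^{-1}\le|J|^2/N\le L$ is negligible. Let $\mathcal J$ be the part of this shell where $|J|_\infty\le N^{1/10}$.

Fix $\eta>0$. For $J\in\mathcal J$, the Berry–Esseen theorem gives $\Pr(|(XJ+v)_\mu|\le2\delta)\le C\delta$. The set of $J\in\mathcal J$ with at least $\eta p$ such rows therefore has expected volume at most $2^p(C\delta)^{\eta p}$. A vector with $\sigma_\mu(XJ+v)_\mu<-2\delta$ in at least $\eta p$ rows has weight at most $e^{-A\eta p}$ in (8).

Take $\delta$ small, $A$ large and $\mathfrak m\le\operatorname{vol}|_{\mathcal J}$. Then, with probability tending to one uniformly in $v$, all $\sigma$ satisfy
$$\hat P(\sigma)\le\mathfrak m\{J:\sigma_\mu(XJ+v)_\mu>2\delta\text{ for all but }2\eta p\text{ rows}\}+\text{negligible}.\tag{9}$$

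For a subspace $U\subset\mathbb R^p$ of admissible thresholds, define
$$P_U(\sigma)=\operatorname{vol}\{J:\ \exists v\in U\text{ with }\sigma_\mu(XJ+v)_\mu\ge-N^{-1/2}\ \forall\mu\}.$$

**Proposition 4.** *For every $\varepsilon>0$ there is $c>0$ such that, for large $N$ and every deterministic $U$ of dimension at most 3,*
$$\Pr\Bigl(\sum_{\sigma\in\mathcal S}P_U(\sigma)^q>e^{N(\varphi(q)+\varepsilon)}\Bigr)\le e^{-cN}.$$

*Proof.* Let $r$ minimize $\Sigma_q$. Choose $\eta$ small, then $\delta$ and $A$ as in (9), and finally $R$ large. Let $\mathcal G$ be the set of odd multiples of $\delta/2$ in $[-R,R]$, and take $\mathfrak m=\operatorname{vol}|_{\mathcal J}$.

Let $v\in\mathcal G^p$. The set in (9) is covered, up to a null set, by the cells of $XJ+v$ within Hamming distance $2\eta p$ of $\sigma$. Use subadditivity of $t^q$, (2), Proposition 2 and Markov's inequality. For small $\eta$ they give $F(G)\le N(\varphi+\varepsilon/4)$ whp. By Lemma 3,
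$$\Pr\bigl(F(X)>N(\varphi+\varepsilon/2)\bigr)\le e^{-cN}\qquad(v\in\mathcal G^p).\tag{10}$$

If $|J|^2\le LN$, the set $I=\{i:|J_i|>N^{1/10}\}$ has at most $LN^{4/5}$ elements. There are $e^{o(N)}$ such sets. Outside a negligible volume, the remaining coordinates $J_{I^c}$ lie in the corresponding set $\mathcal J$.

Fix $I$ and condition on the columns of $X$ in $I$. Together with $U$ they span a space $U_I$ of thresholds acting on $X_{I^c}J_{I^c}$. Round each coordinate of $v\in U_I$ to the nearest point of $\mathcal G$. The outcome is determined by an arrangement of $O(p)$ hyperplanes in $U_I$, so there are at most $(Cp)^{\dim U_I}=e^{o(N)}$ outcomes.

A satisfied constraint remains satisfied up to $\delta$ after rounding, unless $|(X_{I^c}J_{I^c})_\mu|>R-1$. When $\|X\|\le C$, this exception occurs in at most $CN/R^2$ rows. Hence
$$P_U(\sigma)\le e^{CAN/R^2}\sum_{I,v}\hat P_{I,v}(\sigma)+\text{negligible},$$
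where $\hat P_{I,v}$ is (8) for the matrix $X_{I^c}$ and the rounded vector $v$. A union bound in (10) finishes the proof. ∎

We have $\xi^\mu\!\cdot J/\sqrt N=(XJ)_\mu+\bar m\,\mathbf 1\!\cdot\!J/\sqrt N$, so $P\le P_U$ for $U=\mathbb R\mathbf 1$. This proves the upper bound of Theorem 1 for $0<q<1$.

## 4. Lower bound

We keep $0<q<1$. Let $r$ be any critical point of $\Sigma_q$, and put $M=M_r$, $V=1-Q$ and $b=M\sqrt V$. Define
$$\tilde P(\sigma)=\operatorname{vol}\{J:\sigma_\mu((GJ)_\mu+b)\ge-N^{-1/2}\ \forall\mu\},\qquad \tilde Z=\sum_{\sigma\in\mathcal S}\tilde P(\sigma)^q .$$

**Proposition 5.** *For every $\varepsilon>0$,*
$$\mathbb E\bigl[\tilde Z\,\mathbf 1\{\tilde Z\le e^{N(\varphi(q)+\varepsilon)}\}\bigr]\ge e^{N(\Sigma_q(r)-\varepsilon)-o(N)}.$$

*Proof.* Fix $\sigma\in\mathcal S$. For $\omega\in\mathbb R^p$ define $\lambda_\mu$ and $d_\mu$ by (3), and put $h=\omega+\lambda$ and $\kappa=\sum_\mu d_\mu=\lambda\cdot h$. Both $h_\mu$ and $\lambda_\mu$ have sign $\sigma_\mu$.

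Consider the product law with density proportional to $\prod_\mu\Phi(\sigma_\mu\omega_\mu)^q\phi((\omega_\mu-M)/r)$. By (4) and the law of large numbers, it gives mass at least $1/2$ to a set $\mathcal T$ on which
$$\mathbf 1\cdot\lambda=o(N),\quad|\lambda|^2=N\ell+o(N),\quad\kappa=NQ+o(N),\quad|\omega|^2\le CN.\tag{11}$$

*Change of variables.* Put
$$z=G^{\mathsf T}\lambda/V,\qquad v(\omega)=h-Gz .$$
The vector $\sqrt V z$ will serve as the centre of the cell. Each $h_\mu$ increases and each $\lambda_\mu$ decreases in $\omega_\mu$. Hence for $\omega\neq\omega'$,
$$(v-v')\cdot(\lambda-\lambda')=(h-h')\cdot(\lambda-\lambda')-|G^{\mathsf T}(\lambda-\lambda')|^2/V<0 .$$
So $\omega\mapsto v(\omega)$ is injective. Its Jacobian is
$$\mathrm{Jac}=\prod_\mu(1-d_\mu)\,\det(I+G^{\mathsf T}DG/V),\qquad D=\operatorname{diag}\frac{d_\mu}{1-d_\mu}.$$
Let $\mathcal C$ be the cube $|v-M\mathbf 1|_\infty\le N^{-2}$, and let $\rho_\omega$ be the density of the random vector $v(\omega)$. Injectivity gives, for every function $Y(G)\ge0$,
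$$\mathbb EY\ge\int_{\mathcal T}d\omega\,\frac1{|\mathcal C|}\int_{\mathcal C}dv\,\rho_\omega(v)\,\mathbb E[Y\,\mathrm{Jac}\mid v(\omega)=v].\tag{12}$$
All estimates below are uniform in $\omega\in\mathcal T$ and $v\in\mathcal C$.

*The density.* Let $P_\perp$ be the projection onto $\lambda^\perp$, and put $x=h-v=Gz$. Then $\lambda\cdot x=V|z|^2$, so (11) gives $|z|^2=Nr^2+o(N)$.

The variable $V^2|z|^2/|\lambda|^2$ has the law of $\chi^2_N/N$ and takes the value $VQ/\ell+o(1)$. Given $z$, the vector $P_\perp x$ is centred Gaussian with covariance $|z|^2P_\perp/N$. Moreover,
$$|P_\perp x|^2=|\omega-M\mathbf 1|^2+N(2Q-\ell-Q^2/\ell)+o(N).$$
Multiplying the two densities and using $Q=Vr^2$, we obtain
$$\rho_\omega(v)=\exp\Bigl\{\frac N2\Bigl(\ln\frac{VQ}\ell+1-2V+\frac\ell{r^2}\Bigr)+o(N)\Bigr\}\prod_\mu\frac1r\phi\Bigl(\frac{\omega_\mu-M}r\Bigr).\tag{13}$$

Now condition on $z$ and $Gz$. The restriction of $G$ to $z^\perp$ can be written as $G'=P_\perp\hat G$, where $\hat G$ is a fresh Gaussian matrix with $N-1$ columns. We establish three properties of this conditional law.

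Two of them use the following consequence of Stirling's formula. If $s=\chi^2_{N-j}/(NV)$ with $j\in\{1,2\}$, then
$$\Pr(s\le1)=e^{o(N)}\mathcal B,\qquad \mathbb E[(1+s)s^{-\kappa/2}]=e^{o(N)}\mathcal B,\qquad \mathcal B=(Ve^Q)^{N/2}.\tag{14}$$
Below, $y$ is a centred Gaussian vector in $z^\perp$ with covariance $I/V$.

*(a) The other cells.* Let $U=\operatorname{span}(\mathbf 1,\lambda,Gz)$. For every $J$, with component $J_\perp$ in $z^\perp$, we have $GJ+b\mathbf 1\in\hat GJ_\perp+U$. The space $U$ is fixed by the conditioning. Proposition 4 therefore gives $\tilde Z\le e^{N(\varphi+\varepsilon)}$, except with probability $e^{-cN}$.

*(b) The Jacobian.* Compression to $z^\perp$ does not increase the determinant, so
$$\det(I+G^{\mathsf T}DG/V)^{-1/2}\le\mathbb E_y\,e^{-(G'y)^{\mathsf T}D\,G'y/2}.$$
Put $s=|y|^2/N$. By interlacing, the average of the exponential over $G'$ is at most
$$(1+s\|D\|)^{1/2}\prod_\mu(1+sD_{\mu\mu})^{-1/2}.$$
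Here $\|D\|\le CN$, because $1-d_\mu\ge c/(1+\omega_\mu^2)$. Convexity in $\ln s$ gives $1+sD_{\mu\mu}\ge s^{d_\mu}/(1-d_\mu)$. By (14) and Markov's inequality,
$$\mathrm{Jac}\ge\mathcal B^{-2}e^{-\varepsilon N},$$
except with exponentially small probability.

*(c) The volume of the cell.* Put
$$P'=\Pr\nolimits_y\bigl(\sigma_\mu(h+G'y)_\mu>0\ \forall\mu\bigr),\qquad \Pi=\prod_\mu\Phi(\sigma_\mu\omega_\mu)e^{\lambda_\mu^2/2}.$$
Consider $J=\sqrt V(z+tz/|z|+y)$ with $|t|\le1/N$. Since $|Gz|/|z|=O(1)$, these vectors show that $\tilde P(\sigma)\ge e^{-NQ/2-o(N)}P'$. We estimate two moments of $P'$.

Let $\mathcal O=\{t\in\mathbb R^p:\sigma_\mu(h+t)_\mu>0\ \forall\mu\}$, and let $g$ be standard Gaussian in $\mathbb R^p$. Then $\mathbb E[e^{-\lambda\cdot g}\mathbf 1_{\mathcal O}(g)]=\Pi$. Under the corresponding tilted law, $h_\mu+g_\mu$ is a unit normal variable centred at $\omega_\mu$ and conditioned on its sign. Its mean is $h_\mu$.

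Thus $\lambda\cdot g/|\lambda|$ has, under the tilt, a log-concave density with mean zero and variance at most one. Such a density is bounded below at zero by a universal constant. This says that $\Pr(P_\perp g\in\mathcal O)\ge c\Pi$. As $\mathcal O$ is convex and contains 0, the same bound holds for $\sqrt s\,P_\perp g$ when $s\le1$. By (14),
$$\mathbb EP'\ge e^{-o(N)}\mathcal B\,\Pi .$$

For the second moment, put
$$\Gamma(l)=\max_t[\ln\Phi(t)-lt]-l^2/2\qquad(l>0).$$
The maximizer solves $\Lambda(t)=l$, and $l\Gamma'(l)=\Lambda'(t)$. Since $\Lambda$ is decreasing and convex [20], $\Gamma$ is concave in $\ln l$. Let $t$ be normal with variance $s$ and *arbitrary* mean. Maximizing over the mean gives
$$\mathbb E\bigl[e^{-\lambda_\mu t}\mathbf 1\{\sigma_\mu(h_\mu+t)>0\}\bigr]\le e^{d_\mu+\Gamma(|\lambda_\mu|\sqrt s)}\le\Phi(\sigma_\mu\omega_\mu)e^{\lambda_\mu^2/2}s^{-d_\mu/2}.$$
The set $\mathcal O$ is stable under adding positive multiples of $\lambda$. Multiply these bounds over $\mu$ and keep only the contribution of $\lambda\cdot g\ge0$. For every $t_0\perp\lambda$ we obtain
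$$\Pr(t_0+\sqrt s\,P_\perp g\in\mathcal O)\le C(1+|\lambda|\sqrt s)\,\Pi\,s^{-\kappa/2}.$$
Let $y'$ be an independent copy of $y$. Given $y$, $y'$ and $G'y$, the vector $G'y'$ has exactly this form, with $Ns$ the squared distance from $y'$ to the line through $y$. By (14),
$$\mathbb EP'^2\le e^{o(N)}\mathcal B\,\Pi\;\mathbb EP'.$$
The Paley–Zygmund inequality now gives $\tilde P(\sigma)\ge e^{-o(N)}V^{N/2}\Pi$ with probability at least $e^{-o(N)}$.

*Conclusion.* Properties (a), (b) and (c) hold together with probability at least $e^{-o(N)}$. Insert them and (13) into (12), with $Y=\tilde P(\sigma)^q\mathbf 1\{\tilde Z\le e^{N(\varphi+\varepsilon)}\}$. The integral over $\omega$ contributes at least $\frac12\prod_\mu W_{\sigma_\mu}(r,M)$. Apart from $e^{-\varepsilon N-o(N)}$, the remaining factors have logarithm
$$\frac N2\Bigl(\ln\frac{VQ}\ell+1-2V+\frac\ell{r^2}-2\ln V-2Q+q\ln V+q\ell\Bigr)=N\mathcal E_q(r).$$
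Summing over $\sigma\in\mathcal S$ proves the proposition. ∎

Next we remove the external threshold and adjust the number of positive outputs exactly. Both are done by a small shift of $J$ along $\mathbf 1$, the weak magnetisation of [6].

**Lemma 6.** *Fix $b\in\mathbb R$ and $\delta,\eta,C_1>0$. The following holds whp. Let $\sigma$ have between $k-\eta p$ and $k+\eta p$ positive entries. Let $\mathcal K$ be a measurable set of vectors with $|J|\le C_1\sqrt N$, $|\mathbf 1\cdot J|\le N^{3/5}$, and $\sigma_\mu((XJ)_\mu+b)\ge\delta$ for all but $\eta p$ rows. Then*
$$\operatorname{vol}(\mathcal K)\le e^{o(N)}\sum P(\sigma'),$$
*where the sum is over $\sigma'\in\mathcal S$ within Hamming distance $3\eta p$ of $\sigma$.*

*Proof.* Whp $\|X\|\le C$, $|x^\mu\!\cdot\mathbf 1|\le N^{3/5}$ and $|x^\mu-x^{\mu'}|\ge\sqrt N$ for all $\mu\ne\mu'$. For $J\in\mathcal K$ put
$$J'=J+y/N+t\mathbf 1/\sqrt N,$$
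with $y$ standard Gaussian and $t$ uniform on $[-N^{1/5},N^{1/5}]$. We restrict to $|y|\le2\sqrt N$.

At $t_0=b/\bar m-\mathbf 1\cdot J/\sqrt N$, the fields $\xi^\mu\!\cdot J'/\sqrt N$ equal $(XJ)_\mu+b+o(1)$. All fields are linear in $t$ with slopes $\bar m+o(1)$. The difference between the zeros of two fields is a Gaussian function of $y$ with standard deviation at least $c/N$. With probability $1-o(1)$, all zeros are therefore at least $N^{-4}$ apart.

Moving $t$ from $t_0$ across at most $2\eta p$ zeros, we reach an interval with exactly $k$ positive outputs. This interval lies within $O(1)$ of $t_0$, because the fields have bounded mean square and $k/p$ stays away from 0 and 1. So $J'$ lies in one of the stated cells with probability at least $N^{-5}$.

For fixed $y$ and $t$, the translation $J\mapsto J'$ changes the Gaussian density on $\mathcal K$ by a factor $e^{o(N)}$. Fubini's theorem gives the claim. ∎

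*Proof of Theorem 1 for $0<q\le1$.* First let $q<1$, and let $r$ minimize $\Sigma_q$. For small $\varepsilon$, Proposition 5 gives
$$\Pr(\tilde Z\ge e^{N(\varphi-2\varepsilon)})\ge e^{-2\varepsilon N-o(N)}.$$
Let $\mathcal J'=\mathcal J\cap\{|\mathbf 1\cdot J|\le N^{3/5}\}$. A Haar rotation of the couplings preserves the law of $G$ and carries each point of the shell into $\mathcal J'$ with probability $1-o(1)$. Since $t^q\ge t$ on $[0,1]$, restricting the volumes to $\mathcal J'$ retains at least $\tilde Z/2-e^{-N}$ with conditional probability at least $1/2$.

Now take $\mathfrak m=\operatorname{vol}|_{\mathcal J'}$ and $v=b\mathbf 1$ in (8). Then $F(G)\ge N(\varphi-3\varepsilon)$ with probability at least $e^{-3\varepsilon N}$, for every small $\varepsilon$. By Lemma 3 this forces $\mathbb EF(G)\ge N\varphi-o(N)$, and hence $F(X)\ge N(\varphi-\varepsilon)$ whp.

Apply (9), Lemma 6 and subadditivity of $t^q$. This loses a factor $e^{o(N)}$ and the cardinality of a Hamming ball of radius $6\eta p$. As $\eta$ is arbitrary, the lower bound on $Z(q)$ follows.

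For $q=1$ we have $Z(1)\le1$. Convexity gives $q\ln Z(1)\ge\ln Z(q)-(1-q)p\ln2$ for $q<1$. Since $\varphi\ge0$, letting $q\uparrow1$ proves the claim.

Proposition 5 also shows that every critical point of $\Sigma_q$ is a global minimizer. If there were two, $\Sigma_q$ would be constant between them, which is impossible for a non-constant analytic function. The minimizer is thus unique, and $\varphi$ is differentiable by the envelope theorem.

Finally, apply the convergence of $N^{-1}\ln Z$ at exponents slightly above and below $q$. It shows that cells with $|\alpha+N^{-1}\ln P|>\varepsilon$ carry an exponentially small fraction of $Z(q)$. The count of the remaining cells follows. ∎

## 5. The number of dichotomies

It remains to treat $q=0$. Since $Z(0)\ge Z(q)$, the lower bound follows from $\liminf_{q\downarrow0}\varphi(q)\ge\varphi(0)$, which we now check.

Let $r_q$ minimize $\Sigma_q$, and put $a_q=\sqrt q\,r_q$. We have $\varphi(q)\le\gamma\ln2$, $W_\pm(r,0)\ge1/4$ and
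$$\mathcal E_q(r_q)\ge\tfrac{1-q}2\ln(1+a_q^2)+\tfrac q2\ln q .$$
So $a_q$ is bounded, and we may pass to a subsequence with $a_q\to a$. Evaluate (1) at $M/\sqrt q$ and use $\Phi(t/\sqrt q)^q\to\chi_0(t)$. If $a>0$, the lower limit is at least $\Sigma_0(a)\ge\varphi(0)$. If $a=0$, the choice $M=0$ gives at least $-\gamma\sum\beta_\pm\ln\beta_\pm\ge\varphi(0)$.

The upper bound needs a separate argument, because $Z(0)$ also counts arbitrarily small cells.

**Lemma 7.** *Fix $r>0$. Let $K\subset\mathbb R^p$ be closed and convex and contain a point of norm at most $N$. With $g$ standard Gaussian,*
$$\Pr(\exists J:\ |J|=\sqrt N,\ GJ\in K)\le CN(1+r^2)^{N/2}\,\mathbb E\,e^{-r^2\operatorname{dist}(g,K)^2/2}.$$

*Proof.* We may assume $K\ne\mathbb R^p$. Let $B$ be the expectation on the right, and let
$$\mathsf d(x)=\sup_{|\lambda|=1}\bigl[\lambda\cdot x-\sup_{y\in K}\lambda\cdot y\bigr]$$
be the signed distance to $K$. It is convex, so $t\mapsto\ln\Pr(\mathsf d(g)\le t)$ is concave by Prékopa's theorem. By Markov's inequality this function lies below the convex function $\ln B+r^2\max(t,0)^2/2$. Separating the two by a line gives $a\ge0$ with
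$$\Pr(\mathsf d(g)\le t)\le B\,e^{at-a^2/(2r^2)}\quad\text{for all }t.$$
Taking $t=3N$ shows that $a=O(N)$.

Let $g'$ be standard Gaussian in $\mathbb R^N$, with $g$, $g'$, $\zeta$ and $G$ independent. Gordon's min-max inequality [17] states that
$$\Pr\Bigl(\min_{|J|=\sqrt N}\mathsf d(GJ)+\zeta<-a\Bigr)\le\Pr\bigl(\mathsf d(g)-|g'|<-a\bigr).$$
The left side is at least $\Phi(-a)$ times the probability in the lemma. The right side is at most $Be^{-a^2-a^2/(2r^2)}\,\mathbb Ee^{a|g'|}$. Since
$$a|g'|\le\frac{r^2|g'|^2}{2(1+r^2)}+\frac{(1+r^2)a^2}{2r^2},$$
this is at most $B(1+r^2)^{N/2}e^{-a^2/2}$. Finally, $\Phi(-a)\ge c\,e^{-a^2/2}/(1+a)$. ∎

Every realizable $\sigma$ has the form $\operatorname{sgn}(XJ+b\mathbf 1)$. Let $J^{(i)}$ be $J$ with its $i$ coordinates of largest modulus removed, and let $n_0=\lfloor N^{9/10}\rfloor$. Following the critical index method [16], call $J$ *regular* if
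$$0<|J^{(i)}|_\infty\le N^{-2/5}|J^{(i)}|\quad\text{for some }i\le n_0 .$$

*Irregular vectors.* Vectors with at most $n_0$ non-zero coordinates produce $e^{O(n_0\ln N)}=e^{o(N)}$ sign sequences. Any other irregular vector satisfies $|J^{(i+1)}|^2\le(1-N^{-4/5})|J^{(i)}|^2$ for all $i\le n_0$. Its $\lfloor n_0/2\rfloor$ largest coordinates then exceed $N|J^{(n_0)}|$ in modulus. By the Kolmogorov–Rogozin inequality, the slab
$$\{x:\ |x\cdot(J-J^{(n_0)})+b\sqrt N|\le N|J^{(n_0)}|\}$$
has probability $O(n_0^{-1/2})$.

Slabs depending on $n_0$ coordinates cut out only $e^{o(N)}$ subsets of any $2p$ points. By the Vapnik–Chervonenkis inequality, whp all the slabs above contain $o(p)$ patterns. Outside the slab, $J^{(n_0)}$ cannot change an output, because $|x^\mu|\le C\sqrt N$. Irregular vectors therefore produce only $e^{o(N)}$ sequences.

*Regular vectors.* Rescale so that $|J^{(i)}|=\sqrt N$, and let $I$ be the set of removed coordinates. Then $\sigma=\operatorname{sgn}(X_{I^c}J^{(i)}+v)$, where $|J^{(i)}|_\infty\le N^{1/10}$ and $v$ lies in the span of $\mathbf 1$ and the columns in $I$. Condition on these columns and round $v$ as in Proposition 4. There are $e^{o(N)}$ pairs $(I,v)$.

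Use (8) with an auxiliary exponent $q'\in(0,1)$ and $A=A_0/q'$. For $\mathfrak m$ take the counting measure on a $\varrho\sqrt N$-net within the set of possible $J^{(i)}$, with at most $(3/\varrho)^N$ points. After passing to the net and rounding, at most $CN(\varrho^2/\delta^2+R^{-2})$ constraints are violated by more than $\delta$. The number of sequences from regular vectors is thus at most
$$\sum_{I,v}\exp\bigl\{F(X_{I^c})+CA_0N(\varrho^2/\delta^2+R^{-2})\bigr\}.\tag{15}$$

Fix $r>0$, and let $W_\pm$ and $w_\pm$ refer to $q=0$. To bound $\mathbb Ee^{F(G)}$, replace the sum over the net by its largest term times its cardinality. Then sum over the set of rows violated by more than $2\delta$, each of which costs $e^{-A_0}$, and apply Lemma 7 to the remaining constraints. This gives
$$\mathbb Ee^{F(G)}\le CN(3/\varrho)^{q'N}(1+r^2)^{N/2}\sum_{\sigma\in\mathcal S}\prod_\mu\bigl[W_{\sigma_\mu}(r,rv_\mu)+2r\delta+e^{-A_0}\bigr].$$
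By (2), Lemma 1 and Jensen's inequality,
$$N^{-1}\mathbb EF(G)\le\Sigma_0(r)+C(\delta+e^{-A_0})+q'\ln(3/\varrho)+o(1).$$
Choose first $\delta$ and $A_0$, then $\varrho$ and $R$, and finally $q'$, so that all error terms are small. Lemma 3 and a union bound in (15) give $Z(0)\le e^{N(\Sigma_0(r)+\varepsilon)}$ whp. The irregular vectors are absorbed because $\Sigma_0\ge0$. As $r$ is arbitrary, Theorem 1 is proved. ∎

## 6. Discussion

Formula (1) contains neither the input bias nor any other feature of the input distribution. For $q=0$ and $m'=0$ the maximum is at $M=0$. One then recovers Cover's exponent, which is $\gamma\ln2$ for $\gamma\le2$ and $\gamma\ln\gamma-(\gamma-1)\ln(\gamma-1)$ above.

For general $m'$, substituting $M=rb$ and expanding at small $r$ gives
$$\Sigma_0(r)=-\gamma\sum_\pm\beta_\pm\ln\beta_\pm+\frac{r^2}2\Bigl(1-\frac\gamma{\gamma_c}\Bigr)+o(r^2),$$
where
$$\gamma_c^{-1}=\min_b\sum_\pm\beta_\pm\,\mathbb E\min(\pm(b+\zeta),0)^2 .$$
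This $\gamma_c$ is Gardner's capacity for biased outputs [2]. Above it only an exponentially small fraction of $\mathcal S$ is realized, and Theorem 1 gives the exponent.

Lemma 1 used the concavity of $t^q$, which is lost for $q>1$. The restriction to $q\le1$ is a property of the model: binary patterns have a few very large cells, in which a single coupling decides almost all outputs.

**Theorem 2.** *Let $m'=m$ with $0<|m|<1$. There is $C=C(m)$ such that the following holds whp for all fixed $\gamma\ge C$ and $q>1$. For $\pm1$ components of mean $m$,*
$$N^{-1}\ln Z(q)\ge-q\bigl(\tfrac12\ln\ln\gamma+C\bigr).$$
*For Gaussian components with the same mean and variance,*
$$N^{-1}\ln Z(q)\le-(q-1)(\ln\gamma-\ln\ln\gamma-C).$$
*Hence, for each $q>1$ and sufficiently large $\gamma$, no limit independent of the input distribution exists.*

*Proof.* In the binary case take $\sigma_\mu=\operatorname{sgn}x_1^\mu$, which whp has $k+o(p)$ positive entries. Let $c_0>0$ be the smaller of the two values of $|x_1^\mu|$, and put $\varrho=c/\sqrt{\ln\gamma}$ with $c$ small. Let $X'$ be $X$ without its first column. Let $\mathcal K$ consist of the vectors $J=(J_1,\varrho y)$ with
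$$J_1\in[\sqrt N,\sqrt N+1],\quad|y|\le C\sqrt N,\quad|\mathbf 1\cdot y|\le\sqrt N,\quad|X'y|_\infty\le c_0/(2\varrho).$$
By Šidák's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The last two conditions thus have probability at least $c(1-1/\gamma)^p\ge e^{-2N}$, and the norm condition removes at most half of this if $C$ is large.

Therefore $\operatorname{vol}(\mathcal K)\ge(c\varrho)^N$. On $\mathcal K$ we have $\sigma_\mu(XJ)_\mu\ge c_0/2$ for all $\mu$. Lemma 6, with $b=0$ and small $\eta$, produces a cell in $\mathcal S$ of size at least $(c\varrho)^N$, after decreasing $c$. This proves the first bound.

In the Gaussian case a unit vector $J$ acts as the half-space $\{x\cdot J+b>0\}$, with $b=\bar m\,\mathbf 1\cdot J$. Uniform convergence over half-spaces gives $|\Phi(b)-k/p|\le C/\sqrt\gamma$ in every cell of $\mathcal S$, so $|b|\le C$ there.

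By the $\varepsilon$-net theorem [21], whp any two unit vectors $J,J'$ of one cell disagree on a new pattern with probability at most $C\gamma^{-1}\ln\gamma$. For bounded offsets this probability is at least $c|J-J'|$, as one sees in the plane spanned by $J$ and $J'$. Every cell of $\mathcal S$ therefore lies in a cap of radius $C\gamma^{-1}\ln\gamma$. The second bound follows from $Z(q)\le\max_{\mathcal S}P^{q-1}$. ∎

## 7. Summary

We have proved the Berg–Engel formula for the cell moments of order $0\le q\le1$, at every load and every output bias in $(-1,1)$. It holds for i.i.d. sub-Gaussian components with non-zero mean and variance, and in particular for the biased binary patterns for which it was proposed. The case $q=0$ extends Cover's count, to exponential order, to dichotomies with a prescribed number of positive outputs.

The optimality of a constant threshold accounts both for the equality of quenched and annealed rates and for their independence of the input distribution. For every $q>1$ this independence fails at equal input and output bias and large load.

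We have not determined the moments for $q>1$, the branch of the spectrum with negative slope, or the case of biased outputs with unbiased inputs.
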